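\documentclass[conference,twocolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{defn}{Definition}
\newtheorem{te}{Theorem}
\newtheorem{lema}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}
\title{On the guaranteed error correction capability of generic quasi-cyclic LDPC codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the serial and parallel bit flipping algorithms on LDPC codes defined by a $\gamma\times\rho$ array of circulant permutation matrices with generic shifts. Almost all shifts are generic when the circulants are large. These codes have girth twelve, so the Moore bound guarantees the correction of only about $\gamma^2/4$ errors. For every $\gamma\geq3$, we find the exact size of the smallest trapping set and show that the least weight of an uncorrected error pattern lies between $m/3$ and $m=\binom{\gamma}{\lfloor\gamma/2\rfloor}$. For all sufficiently large $\gamma$, the guaranteed error correction capability of the parallel algorithm is exactly $m-1$.
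\end{abstract}

\section{Introduction}
Bit flipping is the simplest iterative method for decoding low-density parity-check (LDPC) codes \cite{gallager}. Zyablov and Pinsker \cite{zyablov} showed that it corrects a linear number of worst case errors on random regular codes of column weight at least five. Sipser and Spielman \cite{spielman} derived such a guarantee from expansion by a factor above $3\gamma/4$, where $\gamma$ is the column weight. Much less is known for structured codes.

Chilappagari, Nguyen, Vasi\'c and Marcellin \cite{cnvm,cnvmj} obtained the required expansion from the girth. For $\gamma\geq4$ and girth $2g'$, they proved that fewer than $n_0(\gamma/2,g')/2$ errors are always corrected, where $n_0$ is the Moore bound. They also turned a $(\lceil\gamma/2\rceil,g')$-cage into a trapping set, which limits what the girth can imply. Santini \textit{et al.} \cite{santini} improved the guarantee for small girth by analyzing one decoding round. Their bound is $\lfloor\gamma/2\rfloor$ for codes without four-cycles.

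The most common structured LDPC codes are the quasi-cyclic (QC) codes given by a full array of circulant permutation matrices. Fossorier \cite{fossorier} showed that their girth is at most twelve. At this girth the lower bound of \cite{cnvm} is $\gamma^2/4-\gamma/2+1$, and the cage has $O(\gamma^2)$ nodes. Hence no argument from the girth alone gives more than a quadratic guarantee. On the other side, MacKay and Davey \cite{mackay} bounded the minimum distance by $(\gamma+1)!$, and Kasai \cite{kasai} recently gave codes attaining that bound. Karimi and Banihashemi \cite{karimi} showed that the QC structure excludes some small trapping sets which the girth permits. We know of no earlier result that locates the capability of bit flipping on these codes between the quadratic and the factorial bound.

In this paper we locate it for codes with \textit{generic} shifts, that is, shifts which satisfy no linear relation with small coefficients. Put
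\[
r=\lceil\gamma/2\rceil,\qquad m=\binom{\gamma}{\lfloor\gamma/2\rfloor}=\Theta(2^\gamma/\sqrt\gamma).
\]
In a generic code, expansion by $3\gamma/4$ holds up to size $2^{\gamma-2\sqrt\gamma}$. The middle levels graph of the $(2r-1)$-cube takes the place of the cage, and the smallest trapping set has exactly $\binom{2r}{r}$ nodes. The least weight of an uncorrected pattern is between $m/3$ and $m$ for all $\gamma\geq3$. For large $\gamma$ it equals $m$ under the parallel algorithm, and also under the serial algorithm if $\gamma$ is even. These bounds do not depend on the row weight. Thus the guarantee of \cite{cnvm} improves from quadratic to exponential for almost all long QC codes of given degrees, and for large $\gamma$ the improved guarantee is exact.

Section \ref{prelim} defines generic codes and decoding failures. Section \ref{expansion} proves the expansion bound, and Section \ref{trapping} finds the smallest trapping set. The main theorem is in Section \ref{main}, and Section \ref{discussion} discusses the limits of the results.

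\section{Preliminaries}\label{prelim}
We begin with the codes, then describe an infinite graph that models them locally, and finally relate decoding failures to dense sets of variable nodes. Throughout, $\gamma\geq3$, $\rho\geq2$, logarithms are binary, and
\[
h=\lfloor\gamma/2\rfloor+1,\qquad \nu_k=\binom{2k}{k}.
\]
Thus $m=\nu_r$ for even $\gamma$ and $m=\nu_r/2$ for odd $\gamma$. Also $\nu_k=(4-2/k)\nu_{k-1}$ and $\nu_r\leq2^{2r-1}\leq2^\gamma$.

\subsection{Quasi-Cyclic Codes}
Let $P=(p_{ij})$ be a $\gamma\times\rho$ matrix over $\Z_M$. The Tanner graph $G$ of the QC code with shifts $P$ has variable nodes $(j,\xi)$ and check nodes $(i,\xi)$, where $1\leq j\leq\rho$, $1\leq i\leq\gamma$ and $\xi\in\Z_M$. The variable node $(j,\xi)$ is adjacent to the checks $(i,\xi+p_{ij})$. We call $j$ the \textit{type} of the variable node and $i$ the \textit{row} of the check. A variable node has one check in each row, and a check has one neighbor of each type.

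\begin{defn}
The code is \textit{generic} if $\langle c,P\rangle=\sum c_{ij}p_{ij}$ is nonzero in $\Z_M$ for every nonzero integer matrix $c$ with all $|c_{ij}|\leq2^\gamma$.
\end{defn}
\textit{Notes:}
\begin{enumerate}
\item Each $c$ excludes at most a fraction $2^\gamma/M$ of the matrices $P$. For fixed $\gamma$ and $\rho$, all but a fraction $O(1/M)$ of the codes are therefore generic.
\item An explicit example is $p_{ij}=2^{(\gamma+1)((i-1)\rho+j-1)}$ with any $M\geq2^{(\gamma+1)\gamma\rho}$.
\end{enumerate}

For a set $W$ of variable nodes, $N(W)$ is the set of adjacent checks. A check is \textit{shared} in $W$ if it has at least two neighbors in $W$. Two distinct variable nodes are \textit{linked} (in row $i$) if they have a common check (in row $i$). Connectedness of $W$ refers to links.

\begin{defn}
A finite nonempty set $U$ of variable nodes is \textit{$k$-dense} if each of its nodes has at least $k$ checks shared in $U$.
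\end{defn}
Each connected component of a $k$-dense set is $k$-dense.

\subsection{The Covering Graph}
Let $E_{ij}$ be the matrix units of $\Z^{\gamma\times\rho}$. The Tanner graph $\Omega$ has variable nodes $(j,x)$ and checks $(i,x)$ with $x\in\Z^{\gamma\times\rho}$. The variable node $(j,x)$ is adjacent to the checks $(i,x+E_{ij})$. Its links in row $i$ therefore lead to
\begin{equation}\label{link}
(j',\,x+E_{ij}-E_{ij'}),\qquad j'\neq j.
\end{equation}
The map $\psi:\Omega\to G$ that replaces $x$ by $\langle x,P\rangle$ sends the neighbors of each node bijectively to those of its image. The cycles of $\Omega$ are the inevitable cycles of QC codes, and part (a) below is well known \cite{fossorier,kim}.

\begin{lema}\label{lift}
(a) The girth of $\Omega$ is at least twelve.

(b) Let $W$ be a set of at most $2^\gamma$ variable nodes of a generic code. The subgraph on $W\cup N(W)$ is isomorphic, with rows and types preserved, to the subgraph on $W'\cup N(W')$ for some set $W'$ in $\Omega$.
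\end{lema}
\begin{IEEEproof}
(a) A cycle projects to a closed non-backtracking walk in $K_{\gamma,\rho}$ that uses each edge equally often in both directions. The edges used form a connected bipartite graph of minimum degree at least two which is not a single cycle. Such a graph has at least six edges.

(b) Lift a spanning tree of each component through $\psi$. Any other edge closes a cycle. Let $c_{ij}$ count, with signs, the edges of this cycle between type $j$ and row $i$. Then $\langle c,P\rangle=0$ and $|c_{ij}|\leq|W|$. Hence $c=0$, and the edge lifts as well. Finally, translate the lifted components so that they are disjoint.
\end{IEEEproof}

Once a type $l$ has been chosen, $z(v)\in\Z^\gamma$ denotes the $l$-th column of $x$, for a variable node $v=(j,x)$. Let $\mathbf e_i$ be the unit vectors of $\Z^\gamma$. By (\ref{link}), if $v$ is linked to $v'$ in row $i$, then
\begin{equation}\label{step}
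z(v')-z(v)=\begin{cases}\mathbf e_i&\text{if $v$ has type $l$,}\\ -\mathbf e_i&\text{if $v'$ has type $l$,}\\ 0&\text{otherwise.}\end{cases}
\end{equation}
So a link can leave a half-space $\{z_i\leq c\}$ only in row $i$ and from a node of type $l$. It can leave $\{z_i\geq c\}$ only in row $i$ and from a node of another type.

\subsection{Decoding Failures and Trapping Sets}
In each round, the parallel algorithm flips all variable nodes with at least $h$ unsatisfied checks. The serial algorithm flips one such node at a time, in any order. An error pattern is identified with its set $S$ of corrupt nodes. It is a \textit{trapping set} if it is nonempty and no node can be flipped. Each node of a trapping set has at least $r$ satisfied checks, so trapping sets are $r$-dense.

Decoding \textit{fails} if the corrupt set never becomes empty. Let $w_p$ be the least weight of a pattern on which the parallel algorithm fails. Let $w_s$ be the least weight for which the serial algorithm fails in some order. The guaranteed error correction capabilities are $w_p-1$ and $w_s-1$.

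\begin{defn}
The \textit{closure} $\overline S$ is obtained from $S$ by repeatedly adding a variable node that has at least $h$ checks adjacent to the current set.
\end{defn}
Every corrupt set that occurs during decoding lies in $\overline S$.

To a failure we attach a \textit{residual set} $R\subseteq\overline S$. The serial algorithm lowers the number of unsatisfied checks at each step, so it stops, and $R$ is the final trapping set. For the parallel algorithm, let $S_t$ be the corrupt set after $t$ rounds, continued as a constant sequence if the decoder stops. A node that stays corrupt has at least $r$ satisfied checks. A node that becomes corrupt has at least $h\geq r$ unsatisfied ones. Hence
\begin{equation}\label{support}
\text{each $v\in S_{t+1}$ has links to $S_t$ in at least $r$ rows.}
\end{equation}
Let $R_0$ and $R_1$ consist of the nodes that lie in $S_t$ for infinitely many even and odd $t$, respectively, and put $R=R_0\cup R_1$. By (\ref{support}), each node of $R_0$ has links to $R_1$ in at least $r$ rows, and conversely. For both algorithms, $R$ is thus $r$-dense.

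\section{Expansion and Column Weight}\label{expansion}
This section replaces the Moore bound by an isoperimetric inequality for $\Omega$. The proof follows the familiar splitting argument for subgraphs of the cube (see \cite{hart}). We gain a factor of two over that argument by keeping track of the types. Write $\Delta(W)=\gamma|W|-|N(W)|$.

\begin{te}\label{iso}
For every set $W$ of $n\geq1$ variable nodes of $\Omega$ and every $\epsilon>0$,
\[
\frac{\Delta(W)}{n}\leq\frac{1+\epsilon}{4}\log n+\frac1{4\epsilon}.
\]
\end{te}
\begin{IEEEproof}
Let $\alpha_j$ be the fraction of nodes of type $j$ in $W$, and let $F(W)=n(1-\sum_j\alpha_j^2)$, so that $0\leq F(W)\leq n$. We prove by induction on $n$ that
\[
\Delta(W)\leq\frac{1+\epsilon}{4}\,n\log n+\frac{F(W)}{4\epsilon}.
\]
If $W$ contains no link, then $\Delta(W)=0$. Otherwise let $v\in W$ have a link within $W$ in row $i$, and let $l$ be the type of $v$. Put $W^-=W\cap\{z_i\leq z_i(v)\}$ and $W^+=W\setminus W^-$. Both sets are nonempty. Let $q=|W^+|/n$, and let $\alpha_j^\pm$ be the type fractions in $W^\pm$.

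We have $\Delta(W)=\Delta(W^-)+\Delta(W^+)+\kappa$, where $\kappa$ counts the checks adjacent to both parts. By (\ref{step}), such a check is in row $i$, its neighbor in $W^-$ has type $l$, and its neighbors in $W^+$ do not. Bounding a minimum by the average with weights $q$ and $1-q$, we get
\begin{align*}
\kappa/n&\leq\min\{(1-q)\alpha_l^-,\ q(1-\alpha_l^+)\}\\
&\leq q(1-q)(1+\alpha_l^--\alpha_l^+)\\
&\leq q(1-q)\Big(1+\epsilon+\frac{(\alpha_l^--\alpha_l^+)^2}{4\epsilon}\Big).
\end{align*}
The binary entropy of $q$ is at least $4q(1-q)$, so
\[
n\log n-\sum_\pm|W^\pm|\log|W^\pm|\geq4nq(1-q).
\]
Moreover,
\[
F(W)-\sum_\pm F(W^\pm)=nq(1-q)\sum_j(\alpha_j^--\alpha_j^+)^2.
\]
These three relations complete the induction.
\end{IEEEproof}

Lemma \ref{lift} and the choice $\epsilon=1/\sqrt\gamma$ give the following counterpart of \cite[Theorem 3]{cnvm}.

\begin{cor}\label{expcor}
In a generic code, every nonempty set of at most $2^{\gamma-2\sqrt\gamma}$ variable nodes expands by a factor greater than $3\gamma/4$.
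\end{cor}

The next corollary limits the spread of errors, in the spirit of \cite{spielman}.

\begin{cor}
Let $S$ be a nonempty error pattern in a generic code, and let $n$ be an integer with $|S|\leq n\leq\min(|\overline S|,2^\gamma)$. For every $\epsilon>0$,
\begin{equation}\label{closure}
h\Big(1-\frac{|S|}n\Big)\leq\frac{1+\epsilon}4\log n+\frac1{4\epsilon}.
\end{equation}
In particular,
\begin{equation}\label{half}
|S|\geq(1/2-1/\sqrt\gamma)\,n.
\end{equation}
\end{cor}
\begin{IEEEproof}
Stop the construction of $\overline S$ at a set $W$ of $n$ nodes. Each added node raises $\Delta$ by at least $h$, so $\Delta(W)\geq h(n-|S|)$. Now apply Lemma \ref{lift} and Theorem \ref{iso}. For (\ref{half}), take $\epsilon=1/\sqrt\gamma$ and use $h>\gamma/2$.
\end{IEEEproof}

\section{Middle Levels Graphs and Trapping Sets}\label{trapping}
We construct a trapping set of size $\nu_r$ and then show that there is no smaller one. The tools for the lower bound are used again in Section \ref{main}.

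\subsection{The Construction}
For $I\subseteq\{1,\ldots,2r-1\}$, put $x_I=\sum_{i\in I}(E_{i1}-E_{i2})$. Define
\[
A=\{(1,x_I):|I|=r-1\},\quad B=\{(2,x_I):|I|=r\},
\]
and $T=A\cup B$. By (\ref{link}), the links within $T$ join $(1,x_I)$ to $(2,x_{I\cup\{i\}})$ in row $i$. They form the middle levels graph, which is $r$-regular and has $\nu_r$ nodes.

\begin{te}\label{upper}
In a generic code, $\psi(T)$ is a trapping set of size $\nu_r$, and $w_p,w_s\leq m$.
\end{te}
\begin{IEEEproof}
Suppose that $(j,x)\notin T$ is linked to $T$ in row $i$. By (\ref{link}), the $i$-th row of $x$ is not the $i$-th row of any $x_I$, while the other rows of $x$ agree with some $x_I$. So $i$ is determined by $x$, and a node outside $T$ has at most one check in $N(T)$.

All nodes within distance two of $T$ have entries in $[-2,2]$, so $\psi$ is injective on them. We may therefore identify $T$ and this neighborhood with their images. No outside node can be flipped while the corrupt set is contained in $T$. If all of $T$ is corrupt, each of its nodes has $r$ satisfied checks, so $T$ is a trapping set. This settles even $\gamma$.

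Let $\gamma$ be odd, so that $h=r$ and $|A|=m$. If the corrupt set is $A$, each node of $A$ has $\gamma$ unsatisfied checks and each node of $B$ has $r$. The same holds with $A$ and $B$ exchanged. The parallel algorithm thus alternates between $A$ and $B$. The serial algorithm may flip the nodes of $B$ one by one and stop at $T$.
\end{IEEEproof}

\textit{Remark:} The set $T$ expands by $\gamma-r/2\leq3\gamma/4$, so the exponent in Corollary \ref{expcor} is asymptotically optimal.

\subsection{The Class Graph}
Let $U$ be a connected $k$-dense set in $\Omega$, with $k\geq1$, and let $l$ be a type that occurs in $U$. A \textit{class} is a nonempty level set of $z$ on $U$. By (\ref{step}) and connectedness, the sum of the entries of $z$ has one value on the nodes of type $l$, and is larger by one on all other nodes of $U$. A class is therefore either a \textit{left class}, with nodes of type $l$ only, or a \textit{right class}, with none.

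\begin{defn}
The \textit{class graph} joins a left class $L$ to a right class $K$ by an edge with \textit{label} $i$ if some node of $L$ is linked to some node of $K$ in row $i$. If $L$ and $K$ have degrees $a$ and $b$, the \textit{weight} of this edge $e$ is
\[
\beta(e)=\frac{(a-1)!\,(b-1)!}{(a+b-1)!}.
\]
A right class of degree $b<k$ is \textit{deficient}, with \textit{deficiency} $d=k-b$. The total weight of the edges at deficient classes is denoted by $\delta$.
\end{defn}
\textit{Notes:}
\begin{enumerate}
\item Since $z(K)=z(L)+\mathbf e_i$, the edges at any class have distinct labels.
\item Left classes have degree at least $k$. Right classes have degree at least one, because $U$ is connected.
\item The weight decreases in both $a$ and $b$.
\item If $U$ has only two types, no class is deficient.
\end{enumerate}

The next lemma adapts the random ordering proof of Bollob\'as's set-pair inequality \cite{bollobas,katona}. Let $\tau\in\mathbb R^\gamma$ have distinct entries. Call an edge \textit{extremal} if its label has the least $\tau$-value among the labels at its left end, and the greatest among the labels at its right end.

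\begin{lema}\label{order}
A class that minimizes $\langle\tau,z\rangle$ is an end of an extremal edge. If $\tau$ is random, with a law invariant under permutations of its entries, then $e$ is extremal with probability at most $\beta(e)$. Consequently, $\sum_e\beta(e)\geq1$.
\end{lema}
\begin{IEEEproof}
If a left class $L$ is minimal, take its edge $LK$ whose label $i$ has the least value. Another edge $L'K$, with label $i'$, has $z(L')=z(L)+\mathbf e_i-\mathbf e_{i'}$, and so $\tau_{i'}<\tau_i$. If a right class $K$ is minimal, take its edge $LK$ whose label $i$ has the greatest value. Another edge $LK'$, with label $i'$, has $z(K')=z(K)-\mathbf e_i+\mathbf e_{i'}$, and so $\tau_{i'}>\tau_i$.

An edge whose ends have a second label in common is never extremal. Otherwise there are $a+b-1$ labels at its ends, and $(a-1)!(b-1)!$ of their orderings make it extremal.
\end{IEEEproof}

Let $v$ lie in a right class $K$. We say that $v$ \textit{owns} the label $i$ if its check in row $i$ is shared in $U$ but not in $K$. By (\ref{step}), this check then has a neighbor of type $l$ in $U$, so $i$ is indeed a label at $K$. We record two consequences.
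\begin{itemize}
\item[(O1)] If $v$ has $f$ checks shared in $K$, it owns at least $k-f$ labels. Hence a class of deficiency $d$ is $d$-dense, and a node of it with $f=d$ owns every label at $K$.
\item[(O2)] Two nodes of $K$ that own the label $i$ have different checks in row $i$. They are therefore linked to different nodes of the left class on that edge.
\end{itemize}

\subsection{The Smallest Trapping Set}
\begin{te}\label{dense}
For $k\geq1$, every $k$-dense set in $\Omega$ has at least $\nu_k$ nodes.
\end{te}
\begin{IEEEproof}
We use induction on $k$ and may assume that the set $U$ is connected. Form a class graph. For an edge $e=LK$ with degrees $a$ and $b$, put $\mu(e)=|L|/a+|K|/b$. Then $\sum_e\mu(e)=|U|$, and since $a\geq k$,
\begin{align}
\frac{\mu(e)}{\beta(e)}&=|L|\binom{a+b-1}{b-1}+|K|\binom{a+b-1}{b}\nonumber\\
&\geq|L|\binom{k+b-1}{k}+|K|\binom{k+b-1}{k-1}.\label{ratio}
\end{align}
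By Lemma \ref{order}, it suffices to show that (\ref{ratio}) is at least $\nu_k=(4-2/k)\nu_{k-1}$. This is clear if $b\geq k$, which covers $k=1$. Otherwise $K$ has deficiency $d$ with $1\leq d\leq k-1$, and $|K|\geq\nu_d$ by (O1) and induction.

\textit{Case $d=1$.} The bound (\ref{ratio}) equals
\[
\big(|K|+(1-1/k)|L|\big)\,\nu_{k-1}.
\]
This suffices if $|K|\geq3$. If $|K|=2$, the two nodes have exactly one common check. Then $|L|\geq2$ by (O1) and (O2), which again suffices.

\textit{Case $d=2$.} The bound equals
\[
\big(|K|+(1-2/k)|L|\big)\,\nu_{k-1}/2.
\]
This suffices if $|K|\geq8$. Suppose that some node has three checks shared in $K$. The ball of radius five around one of these checks is a tree, by Lemma \ref{lift}(a), and it contains at least $2+3+3=8$ nodes of $K$. So if $|K|\in\{6,7\}$, every node has exactly two checks shared in $K$. Then $|L|\geq2$ as before, which suffices.

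\textit{Case $d\geq3$.} The bound is at least
\begin{equation}\label{yd}
y_d=\nu_d\binom{2k-d-1}{k-1}.
\end{equation}
The ratio
\[
\frac{y_{d+1}}{y_d}=\frac{(4d+2)(k-d)}{(d+1)(2k-d-1)}
\]
is at least one exactly when $3d^2\leq2dk+1$. Hence $y_d$ is unimodal, and its minimum on an interval is at an endpoint. As $k\geq4$, both
\[
y_3=\frac{10(k-2)}{2k-3}\,\nu_{k-1}\quad\text{and}\quad y_{k-1}=k\,\nu_{k-1}
\]
are at least $4\nu_{k-1}$.
\end{IEEEproof}

\begin{cor}\label{allgamma}
In a generic code with $\gamma\geq3$, the smallest trapping set has exactly $\binom{2r}{r}$ nodes. Both $w_p$ and $w_s$ lie between $m/3$ and $m$. If $\gamma$ is odd, both are at least $(1-2/\sqrt\gamma)m$.
\end{cor}
\begin{IEEEproof}
By Lemma \ref{lift} and Theorem \ref{dense}, the code has no $r$-dense set with fewer than $\nu_r$ nodes. With Theorem \ref{upper}, this gives the first claim and the upper bounds.

Suppose that decoding fails on $S$, with $|S|\leq m$. Then $|\overline S|\geq|R|\geq\nu_r$, so (\ref{closure}) applies with $n=\nu_r$ and $\log n\leq2r-1$. For even $\gamma$ we have $h=r+1$, and $\epsilon=1/3$ gives $|S|\geq\nu_r/3$. For odd $\gamma$ we have $h=r$, and $\epsilon=2/3$ gives $|S|\geq\nu_r/6$. The last claim follows from (\ref{half}).
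\end{IEEEproof}

\section{The Exact Error Correction Capability}\label{main}
We now close the remaining gap for large column weight. We show that a failure on fewer than $m$ errors would leave a residual component with only two types, and that such a component needs $m$ initial errors. Three lemmas precede the main theorem.

\subsection{Deficient Classes}
\begin{lema}\label{rare}
There is a function $\eta(r)$, tending to zero as $r\to\infty$, with the following property. Let $U$ be a connected $r$-dense set in $\Omega$ with $|U|\leq3\nu_r$, and let $l$ be any type in $U$. Then $\delta\leq\eta(r)$, and $U$ has at least $(1-\eta(r))\nu_r/2$ nodes of type $l$.
\end{lema}
\begin{IEEEproof}
Fix $D\geq3$ and let $r\to\infty$. All error terms depend only on $r$ and $D$. Both $\binom{2r-D-1}{r}$ and $\binom{2r-D-1}{r-1}$ equal $(2^{-D-1}+o(1))\nu_r$. We use (\ref{ratio}) and (\ref{yd}) with $k=r$, together with $\sum_e\mu(e)\leq3\nu_r$. Divide the edges $LK$ at deficient classes into three groups.

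\textit{Group 1: $d\geq D$.} Here $\mu(e)/\beta(e)\geq\min(y_D,y_{r-1})$, which equals $y_D$ for large $r$. The weight of this group is at most $3\cdot2^{D+1}/\nu_D+o(1)$.

\textit{Group 2: $d<D$ and $|L|>\sqrt r$.} Here $\mu(e)/\beta(e)\geq\sqrt r\binom{2r-D-1}{r}$, so the weight is $o(1)$.

\textit{Group 3: $d<D$ and $|L|\leq\sqrt r$.} In each deficient class $K$, fix two linked nodes $v$ and $v'$. Call an edge at $K$ \textit{doubled} if both own its label. As $\Omega$ has no four-cycles, each of them has at most $|K|-1$ checks shared in $K$. By (O1), each owns at least $r-|K|+1$ of the fewer than $r$ labels at $K$. Hence at most $2|K|$ edges at $K$ are not doubled.

Let $v$ and $v'$ have types $j$ and $j'$ and be linked in row $i_0$. A doubled edge $LK$ has a label $i\neq i_0$. By (\ref{link}), the two nodes of $L$ linked to $v$ and $v'$ in row $i$ differ by
\[
E_{i_0j}-E_{i_0j'}+E_{ij'}-E_{ij}.
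\]
This matrix is nonzero exactly in rows $i_0$ and $i$. So a pair of nodes of $L$ arises in this way for at most two labels, and $L$ is an end of at most $|L|^2$ doubled edges.

The group therefore has at most $(2+\sqrt r)|U|$ edges. Each has weight at most $1/\big(r\binom{2r-D-1}{r}\big)$, so their total weight is $o(1)$.

Since $2^D/\nu_D\to0$ as $D\to\infty$, the bound on $\delta$ follows. The remaining edges have total weight at least $1-\delta$, by Lemma \ref{order}. Those at one left class, of degree $a\geq r$, have total weight at most $1/\binom{a+r-1}{r-1}\leq2/\nu_r$. So there are at least $(1-\delta)\nu_r/2$ left classes.
\end{IEEEproof}

\subsection{Counting the Initial Errors}
The next two lemmas treat even and odd column weight. Both use half-spaces to cut $\Omega$ into disjoint regions, each of which must contain initial errors.

\begin{lema}\label{even}
Let $\gamma=2r$. Let $S$ be a set of variable nodes of $\Omega$, let $U\subseteq\overline S$ be connected and $r$-dense, and let $l$ be a type in $U$. Then $z$ takes at least $(1-\delta)\nu_r$ distinct values on $S$.
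\end{lema}
\begin{IEEEproof}
Let $\sigma$ range over the $\nu_r$ vectors in $\{\pm1\}^{2r}$ with $r$ entries of each sign. Given an ordering of the rows, define $z^\sigma\in z(U)$ as follows. Start with $z(U)$ as the set of candidates. At row $i$, keep only the candidates that minimize $\sigma_iz_i$. Call the row \textit{active} for $\sigma$ if this removes a candidate. Let $z^\sigma$ be the candidate left at the end.

The vector $z^\sigma$ minimizes $\langle\tau,z\rangle$, where $\tau_i=\sigma_iQ^{-\pi(i)}$, $\pi(i)$ is the position of row $i$, and $Q$ is large. For independent uniform $\pi$ and $\sigma$, the law of $\tau$ is invariant under permutations. By Lemma \ref{order}, the class at $z^\sigma$ is deficient with probability at most $\delta$. Fix an ordering for which at least $(1-\delta)\nu_r$ vectors $\sigma$ give a class that is not deficient.

Such a class determines $\sigma$. Indeed, it has at least $r$ labels. By minimality, $\sigma_i=+1$ at all of them for a left class, and $\sigma_i=-1$ at all of them for a right class. So there are at least $(1-\delta)\nu_r$ distinct vectors $z^\sigma$.

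Let $X_\sigma$ be the set of variable nodes $v$ of $\Omega$ with
\[
\sigma_iz_i(v)\leq\sigma_iz_i^\sigma\quad\text{for all rows $i$ active for $\sigma$}.
\]
Suppose that $z^\sigma\neq z^{\sigma'}$, and consider the first row $i$ at which the two candidate sets become different. This row is active for both vectors, and $\sigma_i=-\sigma_i'$. One region requires $z_i$ to be at most its minimum over the previous candidates. The other requires $z_i$ to be at least its maximum, which is larger. Hence $X_\sigma$ and $X_{\sigma'}$ are disjoint.

The region $X_\sigma$ is defined by at most $r$ upper bounds and at most $r$ lower bounds. By (\ref{step}), each of its nodes has links leaving it in at most $r<h$ rows. If $S$ missed $X_\sigma$, no node of $X_\sigma$ could be the first to enter $\overline S$. But $X_\sigma$ meets $U\subseteq\overline S$. So $S$ meets every $X_\sigma$, and membership in $X_\sigma$ depends only on $z$.
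\end{IEEEproof}

\begin{lema}\label{odd}
Let $S_0,S_1,\ldots$ be nonempty subsets of a finite set of variable nodes of $\Omega$, satisfying (\ref{support}). If some component $U$ of $R_0\cup R_1$ has only two types, then $|S_0|\geq\binom{2r-1}{r}$.
\end{lema}
\begin{IEEEproof}
The component $U$ meets $R_0$. Let $l$ be the type of a node of $U\cap R_0$. For $1\leq a,b\leq r$, an \textit{$(a,b)$-region} is an intersection $X$ of $r-a$ half-spaces $\{z_i\leq c\}$ and $r-b$ half-spaces $\{z_i\geq c\}$. Put $X_t=X\cap S_t$. By (\ref{step}) and (\ref{support}), a node of $X_{t+1}$ has links to $X_t$ in at least $a$ rows if it has type $l$, and in at least $b$ rows otherwise. The same holds between $X\cap R_0$ and $X\cap R_1$.

We claim that if $X$ contains a node $u\in U\cap R_0$ of type $l$, then
\[
|X_0|\geq\binom{a+b-1}{a}.
\]
The lemma is the case $a=b=r$. We use induction on $a+b$.

\textit{Case $b=1$.} Some $X_t$ contains $u$, so all earlier $X_t$ are nonempty. Hence $|X_0|\geq1$.

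\textit{Case $a=1$.} Suppose that $|X_0|<b$. Links in different rows lead to different nodes, so $X_1$ has nodes of type $l$ only. Then $X_2$ has no node of type $l$. A node $v\in X_2$ is linked in $b$ different rows to nodes of $X_1$, and each of these is linked to a node of $X_0$. If $v\notin X_0$, we obtain $b$ paths of length at most four from $v$ to $X_0$ in $\Omega$, beginning with different checks. Their endpoints are distinct by Lemma \ref{lift}(a), which is impossible. Thus $X_2\subseteq X_0$, and the argument can be repeated. It shows that no $X_{2t}$ with $t\geq1$ has a node of type $l$. This contradicts $u\in R_0$.

\textit{Case $a,b\geq2$.} The node $u$ is linked to some $v\in X\cap R_1$, say in row $i$. The set $X\cap\{z_i\leq z_i(u)\}$ is an $(a-1,b)$-region containing $u$. The rest of $X$ is an $(a,b-1)$-region containing $v$. Within the latter, $v$ is linked to a node of $R_0$. That node lies in $U$, and it has type $l$ because $U$ has only two types. By induction,
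\[
|X_0|\geq\binom{a+b-2}{a-1}+\binom{a+b-2}{a}=\binom{a+b-1}{a}.
\]
\end{IEEEproof}

\subsection{The Main Theorem}
\begin{te}\label{exact}
There is an absolute constant $\gamma_0$ such that every generic QC code with $\gamma\geq\gamma_0$ and $\rho\geq2$ has
\[
w_p=\binom{\gamma}{\lfloor\gamma/2\rfloor}.
\]
If $\gamma\geq\gamma_0$ is even, $w_s$ has the same value.
\end{te}
\begin{IEEEproof}
Theorem \ref{upper} gives the upper bounds. Suppose that decoding fails on a pattern $S$ with $|S|<m$, the algorithm being the parallel one if $\gamma$ is odd. The terms $o(1)$ below depend only on $\gamma$.

Since $m=o(2^\gamma)$, inequality (\ref{half}) cannot hold with $n=2^\gamma$ for large $\gamma$. So $|\overline S|<2^\gamma$, and (\ref{half}) with $n=|\overline S|$ gives
\begin{equation}\label{small}
|\overline S|\leq(2+o(1))\,m.
\end{equation}
By Lemma \ref{lift}, we may regard $\overline S$, with all the corrupt sets inside it, as a subset of $\Omega$. Let $U$ be a component of the residual set. It is $r$-dense, and $|U|\leq3\nu_r$ for large $\gamma$.

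Suppose first that $U$ has only two types. Then $\delta=0$. Lemma \ref{even} for even $\gamma$, or Lemma \ref{odd} for odd $\gamma$, gives $|S|\geq m$, a contradiction.

So $U$ contains three different types $l_1,l_2,l_3$. By Lemma \ref{rare},
\begin{equation}\label{big}
|U|\geq(3/2-o(1))\,\nu_r.
\end{equation}
For odd $\gamma$ we have $m=\nu_r/2$, and (\ref{big}) contradicts (\ref{small}).

Let $\gamma$ be even, so that $m=\nu_r$. For $l\in\{l_1,l_2,l_3\}$, call a value of the corresponding map $z$ \textit{crowded} if it is taken by more than $r/2$ nodes of $U$. There are at most $6\nu_r/r$ crowded values. By Lemmas \ref{rare} and \ref{even}, at least $(1-o(1))\nu_r$ nodes of $S$ have values that are not crowded. As $|S|<\nu_r$, only $o(\nu_r)$ nodes of $S$ have crowded values.

On the other hand, each $v\in U$ has a crowded value for one of the three choices of $l$. To see this, take $r$ distinct nodes of $U$ linked to $v$. At least two of $l_1,l_2,l_3$ differ from the type of $v$, and one of these is the type of at most $r/2$ of the $r$ nodes. For that choice of $l$, the other nodes lie in the class of $v$, by (\ref{step}).

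It follows that $|S\cap U|=o(\nu_r)$. With (\ref{big}) and $|S|\geq(1-o(1))\nu_r$, we obtain
\[
|\overline S|\geq|S\cup U|\geq(5/2-o(1))\,\nu_r.
\]
This contradicts (\ref{small}).
\end{IEEEproof}

\section{Discussion}\label{discussion}
Generic QC codes have girth twelve, yet bit flipping corrects $\Theta(2^\gamma/\sqrt\gamma)$ errors on them. The gain is already visible at moderate column weight. For $\gamma=9$, the Moore bound of \cite{cnvm} guarantees $16$ errors, and the cage gives a trapping set of size $42$. Inequality (\ref{closure}) with $n=252$ and $\epsilon=1/3$ shows that a generic code corrects any $80$ errors, while Theorem \ref{upper} gives a failure on $126$.

Part of the upper bound needs no genericity. Let $\rho=2$ and let the shifts be arbitrary, so that every check has two neighbors. A node linked to corrupt nodes in $r$ rows is corrupt after the next parallel round, provided that it is corrupt already or that $\gamma$ is odd. Thus $\psi(T)$ is never corrected, and for odd $\gamma$ neither is $\psi(A)$. Every QC Tanner graph of the form studied here contains such a graph on two of its types. Hence a sufficient condition that survives the deletion of variable nodes, as girth and expansion conditions do, cannot guarantee the correction of $m$ errors by the parallel algorithm on any of these codes. We have not excluded that special shifts with $\rho>2$ do better for another reason.

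We have not computed $\gamma_0$, and we do not know whether $w_p=m$ for every $\gamma\geq3$. For large odd $\gamma$, the value of $w_s$ is determined only up to the factor $1-2/\sqrt\gamma$. Finally, genericity requires circulants far larger than those used in practice. The least circulant size that allows an exponential guarantee remains to be found.

\end{document}
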